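# Uplift Modeling from Unlinked Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

*Uplift modeling* predicts how much a treatment changes the outcome of an individual. When treatments and outcomes cannot be linked, existing uplift methods need two populations treated under different policies. We study the case in which the two logs describe the same $n$ individuals, and the outcome log carries only a coarsened or randomized version of their features. For every such recording mechanism, we show that the logs of a *single* A/B test are worth $R$ jointly labeled samples in the minimax sense, up to universal constants. Here $R$ is the trace of an explicit matrix. A least-squares estimator attains this rate. The lower bound rests on a new theorem about shuffled data: the other records in a list carry only $O(R)$ nats in total about who owns each record. It needs no assumption on the record distributions and has no logarithmic factor. It also shows that the best joint re-identification attack is within a constant factor of matching one record at a time.

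## 1 Introduction

An advertiser wants to send a message only to customers whom it will persuade, and a physician wants to give a drug only to patients whom it will help. Both need the *individual uplift*, the expected change in outcome caused by the treatment given the features of the individual. It is usually learned from records that contain both the treatment and the outcome. Collecting such records requires tracking people, which may be impossible or forbidden.

Yamane et al. [1] introduced uplift modeling from *separate labels*, where each record contains only one of the two. They treat the treatment sample and the outcome sample as independent, and obtain identification from two populations with different treatment policies. Their error bound diverges as the policies approach each other. With independent samples and a single policy, the uplift is not identifiable.

In their motivating email campaign, however, the outcomes come from the very people whose treatments were logged. Only the links have been lost. If a postal district happens to receive more messages than expected, and the messages work, it will also produce more purchases than expected. We ask how much such dependence is worth for an arbitrary way of recording or anonymizing the features.

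We answer this question up to universal constants with one explicit number $R\in[1,n]$.

- For an A/B test and a model with $M$ candidates, the optimal squared error is of order $\min\{1,(\log M)/R\}$ (Theorem 4). Joint labels are the case $R=n$.
- This rate is attained by least squares, without estimating the links or knowing the policy (Theorem 1).
- Reasoning jointly about all possible linkages cannot improve the rate. This follows from our main technical result, a sharp comparison between the posterior of a random matching and the posterior based on a single record (Theorem 2).

## 2 Problem Setting

There are $n$ individuals with features $x_1,\dots,x_n$, on which we condition. Individual $j$ receives a randomized treatment $t_j\in\{-1,1\}$ with $\Pr[t_j=1]=\pi_j$. The outcome $y_j\in[-1,1]$ satisfies $\mathbf E[y_j\mid t_j]=\mu(x_j,t_j)$. The target is
$$u(x):=\mu(x,1)-\mu(x,-1).$$

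The outcome is stored with *recorded features* $\tilde x_j\sim K_j:=K(\cdot\mid x_j)$, drawn independently of $(t_j,y_j)$. The *recording mechanism* $K$ is a known, arbitrary Markov kernel. Different individuals are independent. We observe
$$\{(x_j,t_j)\}_{j=1}^n\qquad\text{and}\qquad\{(a_i,b_i)\}_{i=1}^n:=\{(\tilde x_{\sigma(i)},y_{\sigma(i)})\}_{i=1}^n,$$
where $\sigma$ is an independent, unobserved, uniformly random permutation.

Define
$$m:=\sum_jK_j,\qquad \ell_j:=\frac{dK_j}{dm},\qquad G_{jk}:=\int\ell_j\ell_k\,dm,\qquad r_j:=G_{jj},\qquad R:=\sum_jr_j.$$
Then $\ell(a):=(\ell_j(a))_j$ is the posterior of the owner of a record with features $a$, when that record is viewed alone. If each record is attributed to a draw from this posterior, the expected number of correct attributions is $R$. The matrix $G$ is the channel overlap matrix of [13, 14]. It is positive semidefinite and doubly stochastic, so $\|G\|=1$, $r_j\le1$ and $1\le R\le n$.

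We measure errors by $\|v\|_r^2:=R^{-1}\sum_jr_jv(x_j)^2$. This is the usual mean squared error when the $r_j$ are equal. Throughout, $c$ and $C$ denote positive universal constants.

**Cohorts.** If only a cohort, such as a postal district, is recorded, then $R$ is the number of nonempty cohorts.

**Unreliable identifiers.** If an identifier is kept with probability $q$ and is otherwise redrawn uniformly from $[n]$, then $R=1+(n-1)q^2$.

**Random features.** For i.i.d. features, $R$ has a single-record formula, proved in Appendix A.

**Proposition 1.** *Let the $x_j$ be i.i.d., and let the law of $(x,\tilde x)$ have density $L$ with respect to the product of its marginals. Then*
$$\tfrac12\,\mathbf E\min\{n,L(x,\tilde x)\}\le\mathbf ER\le24\,\mathbf E\min\{n,L(x,\tilde x)\}.$$

**Remark on the problem setting:** Like [1], later work on unpaired causal data relies on several treatment regimes [2, 3]. Our data form a *broken sample* [4, 5, 6]. Regression with uncertain links was studied by Lahiri and Larsen [7], and randomized experiments with ambiguous links by Ferman and Finamor [8]. Random cohorts of size $k$ correspond to learning from label proportions, where a cost of about $k$ in sample size is known [9]. Chen et al. [10] study learning when the links are hidden in a known compatibility graph, and give bounds through an effective sample size of that graph. Our bounds concern arbitrary stochastic mechanisms and match up to constants for each one.

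## 3 Naive Estimators

One could treat the logs as independent samples and apply [1]. This fails for a single A/B test. With outcomes in $\{-1,1\}$, the models $\mu=0$ and $\mu(x,t)=\epsilon t$ give each log the same marginal law.

One could also guess a matching and treat it as correct. In cohorts of size $k$, a guessed link is right with probability $1/k$. This shrinks the correlation between treatment and outcome by a factor $k$, so the data act like $n/k^2$ samples, whereas $R=n/k$.

Finally, the exact likelihood uses all the information. But it is an $n\times n$ permanent, which is hard to compute and to analyze.

## 4 Proposed Method

For a candidate $f(x,t)\in[-1,1]$, we predict the outcome of a record by averaging over its possible owners, using their *realized* treatments:
$$\Pi_f(a):=\sum_j\ell_j(a)f(x_j,t_j),\qquad \widehat J(f):=\sum_i\big(b_i-\Pi_f(a_i)\big)^2.$$
Averaging over possible owners is the idea of [7]. The next lemma shows what this objective measures. Write $u_f(x):=f(x,1)-f(x,-1)$ and $\bar f_j:=\mathbf Ef(x_j,t_j)$, and define
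$$\|f\|_*^2:=\bar f^\top G\bar f+\sum_jr_j\,\pi_j(1-\pi_j)\,u_f(x_j)^2.\tag{1}$$

**Lemma 1.** $\mathbf E[\widehat J(f)-\widehat J(\mu)]=\|f-\mu\|_*^2$.

The proof is in Appendix B. The first term of (1) measures the error in the marginal mean outcome, which is the kind of information used in [1]. The second comes from the randomization and controls the uplift directly. It involves no smoothing over features, so no deconvolution is needed.

Let $F$ be a countable class and let $\Omega\ge0$ satisfy $\sum_{f\in F}e^{-\Omega(f)}\le1$. Our estimator is
$$\widehat f\in\operatorname*{argmin}_{f\in F}\ \widehat J(f)+\lambda\Omega(f),\qquad\widehat u:=u_{\widehat f}.\tag{2}$$

**Remark on model selection:** Model selection was left open in [1] because of the inner maximization in their objective. In the present setting there is no such maximization. To choose among finite models $F_1,F_2,\dots$, take $\Omega(f)=\log|F_q|+q\log2$, where $F_q$ is the first model containing $f$.

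## 5 Theoretical Analysis

The theorems of this section are proved in Appendices B to E. We begin with an oracle inequality.

**Theorem 1.** *There is a universal $\lambda$ such that, for every mechanism and policy and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\widehat f-\mu\|_*^2\le C\inf_{f\in F}\big\{\|f-\mu\|_*^2+\Omega(f)\big\}+C\log\frac6\delta.$$

The estimator ignores the fact that each individual owns exactly one record. This constraint can be informative, since one attribution excludes others along arbitrarily long chains. To measure its value, put
$$P_{ij}:=\Pr[\sigma(i)=j\mid a_1,\dots,a_n],\qquad\Gamma:=\sum_{i=1}^n\mathbf E\,\mathrm{KL}\big(P_{i\cdot}\,\|\,\ell(a_i)\big).$$
Equivalently, $\Gamma=n\,I(\sigma(1);a_2,\dots,a_n\mid a_1)$.

**Theorem 2.** *For every $n$ and all probability measures $K_1,\dots,K_n$ on any measurable space,*
$$\Gamma\le CR.$$

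The order is optimal over the whole range of $R$. Following an example in [15], take $k$ pairs of individuals. Each emits a private symbol or a symbol shared within the pair, with equal probability. Put everyone else in one further cohort. Then $R\le3k/2+1$ and $\Gamma=(k/2)\log2$.

Comparing these two posteriors is a classical problem [11, 12]. Han and Niles-Weed [13] and Liang and Han [14] bound the divergence between the whole shuffled list and an i.i.d. list. Their general bounds depend on how close the $K_j$ are to being mutually singular, or on $\log n$. Such dependence is unavoidable for that divergence, which has order $k\log(n/k)$ for $k$ equal cohorts with $2\le k\le n/2$. Theorem 2 shows that it is absent from the posterior marginals.

Theorem 2 limits the information in the exact likelihood. Let $\mathbb P_f$ be the joint law of the two logs when $\mu=f$ and outcomes lie in $\{-1,1\}$.

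**Theorem 3.** *For every mechanism and policy, if $|f|\le\epsilon\le1/4$, then*
$$\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_0)\le\|f\|_*^2+CR\epsilon^2.$$

Theorems 1 and 3 determine the value of unlinked logs.

**Theorem 4.** *Let $\pi_j=1/2$ for all $j$, and let the $x_j$ be distinct. For every mechanism and every $M\ge2$,*
$$c\min\Big\{1,\frac{\log M}R\Big\}\le\sup_{|F|\le M}\ \inf_{\widehat u}\ \sup_{\mu\in F}\ \mathbf E\|\widehat u-u\|_r^2\le C\min\Big\{1,\frac{\log M}R\Big\}.$$
*The infimum is over all estimators. The inner supremum includes all outcome distributions on $[-1,1]$ with mean $\mu$.*

The same bounds describe the transition from two policies to one. Suppose each individual belongs to one of two populations, the population is recorded, and the treatment probabilities are $(1\pm W)/2$. For $f(x,t)=\epsilon t$, (1) equals $\epsilon^2\{nW^2+(1-W^2)R\}$. By Theorems 1 and 3, the threshold for distinguishing $\mu=f$ from $\mu=0$ is therefore
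$$\epsilon^2\asymp\frac1{nW^2+R}.$$
The divergence as $W\to0$ seen in [1] stops at $W^2\asymp R/n$.

## 6 More General Decision Problems

Theorem 2 applies to any shuffled list of independent records. We give two consequences, proved in Appendix F.

**Re-identification.** Let $V:=\sum_i\mathbf E\max_jP_{ij}$ be the largest expected number of records that an attacker can attribute correctly from $a_1,\dots,a_n$. Let $V_1:=\int\max_j\ell_j\,dm$ be the same quantity for an attacker who treats each record alone. Let $V_2:=\sum_{i,j}\mathbf EP_{ij}^2$ be the expected number of correct links in a matching drawn from the exact posterior.

**Corollary 1.** *For every mechanism, $R\le V_1\le V\le CV_1$ and $R\le V_2\le CR$.*

The ratios $V_1/n$ and $V/n$ are the optimal *random-user* and *matching* accuracies of Carey et al. [15]. They showed that the two can differ by a factor $7/6$, and bounded $V$ by the expected number of distinct records. By Corollary 1, the two never differ by more than a constant factor.

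The corollary also gives the price of anonymity. If no attacker can attribute more than a fraction $1/k$ of the records in expectation, then $R\le n/k$. The risk in Theorem 4 is then at least $c\min\{1,k(\log M)/n\}$. Cohorts of size $k$ have $V=R=n/k$, so no mechanism improves on them by more than a constant factor.

**Compound decisions.** Attach a real parameter $\vartheta_j$ to each $K_j$. Under squared loss, the best separable rule and the best permutation-invariant rule are the posterior means under $\ell(a_i)$ and $P_{i\cdot}$, respectively [12]. Let $\mathrm{Gap}$ be the difference of their total risks.

**Corollary 2.** *If all $|\vartheta_j|\le1$, then $\mathrm{Gap}\le CR$ for arbitrary $K_j$. If $K_j=\mathcal N(\vartheta_j,1)$ with $|\vartheta_j|\le h$ and $n\ge2$, then $\mathrm{Gap}\le C(1+h)\log n$.*

For $h\ge1$, this improves the second term of the bound $O(h^4\wedge h\log^{3/2}n)$ in [14, Theorem 1.9].

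## 7 Conclusion

We determined, for every recording mechanism and up to universal constants, how many jointly labeled samples two unlinked logs are worth. The uplift can be learned from one policy while the fraction of re-identifiable records tends to zero.

Our sampling model differs from that of [1]: it needs complete logs of the same individuals and a known mechanism. The class $F$ must describe the baseline outcome as well as the uplift, and the lower bound in Theorem 4 is for the hardest class of a given size. The constants are not optimized. Partly overlapping logs and unknown mechanisms are natural next questions.

## Appendix

### A Proof of Proposition 1

Put $L_k=L(x_k,\tilde x_1)$, so that $\mathbf ER=n\,\mathbf E[L_1/\sum_kL_k]$. Condition on $\tilde x_1$. The $L_k$ are then independent, $L_2,\dots,L_n$ have a common law with mean one, and $L_1$ has the size-biased version of that law. Jensen's inequality gives the lower bound $n\mathbf E[L_1/(L_1+n-1)]\ge\frac12\mathbf E\min\{n,L_1\}$.

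For the upper bound, let $\beta$ be the conditional mean of $\min\{1,L_1/n\}$. If $\beta\ge1/4$, bound the ratio by $1\le4\beta$. This covers $n=1$, because $\Pr[L_1\le z]\le z$.

Otherwise, $\sum_{k\ge2}L_k1[L_k\le n]$ has mean $(n-1)\Pr[L_1\le n]\ge3n/8$ and variance at most $n^2\beta$. By Chebyshev's inequality, it is below $n/8$ with probability at most $16\beta$. Outside this event the ratio is at most $8\min\{1,L_1/n\}$. Its conditional mean is thus at most $24\beta$. ∎

### B Proofs of Lemma 1 and Theorem 1

Condition on the treatments. Put $v_j=f(x_j,t_j)-\mu(x_j,t_j)$, $d=\Pi_f-\Pi_\mu$ and $D_f=v^\top Gv=\int d^2\,dm$. Then $\widehat J(f)-\widehat J(\mu)=\sum_j\xi_j$, where the variables
$$\xi_j=d(\tilde x_j)\{\Pi_f(\tilde x_j)+\Pi_\mu(\tilde x_j)-2y_j\}$$
are independent. Since $\sum_j\mu(x_j,t_j)\,dK_j=\Pi_\mu\,dm$, we have $\sum_j\mathbf E\xi_j=D_f$. Averaging over the independent treatments gives $\mathbf ED_f=\|f-\mu\|_*^2$, which proves Lemma 1.

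Given the treatments, we also have $|\xi_j|\le4$ and $\sum_j\mathbf E\xi_j^2\le16D_f$. Apply $e^w\le1+w+w^2$, valid for $|w|\le1$, to $\pm\xi_j/32$. Markov's inequality gives, with probability at least $1-2e^{-z}$,
$$\tfrac12D_f-32z\le\sum_j\xi_j\le\tfrac32D_f+32z.$$

Talagrand's inequality [16] states that a convex $\tau$-Lipschitz function of independent $[-1,1]$-valued variables differs from its median by more than $w$ with probability at most $4e^{-w^2/(16\tau^2)}$. Each $v_j$ is affine in $t_j$ with slope at most $2$ in absolute value, and $\|G\|=1$. Hence $\sqrt{D_f}$ is convex and $2$-Lipschitz. Integrating the tail shows that its median is within $C$ of $(\mathbf ED_f)^{1/2}$. Thus, for $z\ge1$, we have $\big|\sqrt{D_f}-\|f-\mu\|_*\big|\le C\sqrt z$ with probability at least $1-4e^{-z}$.

Take $z_f=\Omega(f)+\log(6/\delta)$ and a union bound. With probability at least $1-\delta$, every $f\in F$ satisfies
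$$\tfrac14\|f-\mu\|_*^2-C_1z_f\le\widehat J(f)-\widehat J(\mu)\le3\|f-\mu\|_*^2+C_1z_f$$
for a universal $C_1$. With $\lambda=C_1$, (2) gives $\frac14\|\widehat f-\mu\|_*^2\le3\|f-\mu\|_*^2+2C_1z_f$ for every $f\in F$. ∎

### C Proof of Theorem 2

We add about $R$ dummy records and keep a random subset of the individuals. We bound the analogue of $\Gamma$ in this system and then undo both changes at cost $O(R)$.

Several ingredients have precedents. Hiding a record among decoys is used in shuffle privacy [17], and noisy interpolation is used to compare the two posteriors in [18]. Equation (6) is the monomer-dimer recursion [19]. Lemma 4 uses a standard Faber–Krahn truncation [20]. The last step adapts the entropy proof of Brégman's theorem [21].

#### C.1 Reduction and notation

We have $\Gamma=n\{H(\sigma(1)\mid a_1)-H(\sigma(1)\mid a_1,\dots,a_n)\}$, and both posteriors depend on a record $a$ only through $\ell(a)\in[0,1]^n$. Replace $a$ by the dyadic cube containing $\ell(a)$. This does not increase $R=n\mathbf E\sum_j\Pr[\sigma(1)=j\mid a_1]^2$, by Jensen's inequality. As the cubes shrink, both entropies converge by martingale convergence. We may therefore assume that the alphabet is finite and that $m(a)>0$ for all $a$.

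Since $\mathbf E[P_{i\cdot}\mid a_i]=\ell(a_i)$, we have $V_2=R+\sum_i\mathbf E\|P_{i\cdot}-\ell(a_i)\|_2^2$. A vector $v$ with zero sum satisfies $\|v\|_2^2\le\frac12\|v\|_1^2$. Pinsker's inequality then gives
$$R\le V_2\le R+\Gamma.\tag{3}$$

For a measure $\kappa$, write $\kappa[\phi]=\sum_a\kappa(a)\phi(a)$, and put $\|\phi\|^2=m[\phi^2]$. Define
$$\varrho(a)=\sum_j\ell_j(a)^2\in(0,1],\qquad\eta(a)=\varrho(a)m(a).$$
The measure $\eta$ has total mass $R$. By the Jensen and Cauchy–Schwarz inequalities,
$$\sum_jK_j[\phi]^2\le\|\phi\|^2,\quad\Big\|\sum_jv_j\ell_j\Big\|^2\le\sum_jv_j^2,\quad K_j[\phi]\le\sqrt{r_j}\,\|\phi\|,\quad\|\varrho\|^2\le R.\tag{4}$$

Write $X_j=\tilde x_j$. For $S\subseteq[n]$ and $s\in[0,1]$, consider the histogram
$$A_S=\sum_{j\in S}e_{X_j}+N,$$
where $e_a$ is a unit vector and the $N(a)\sim\mathrm{Poisson}(s\eta(a))$ are independent of each other and of the $X_j$. Let $p_S$ be its mass function, and set
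$$Z_S(A)=e^{sR}p_S(A)\prod_aA(a)!\,m(a)^{-A(a)}.$$
If $A$ is the histogram of a list $(z_1,\dots,z_q)$, counting the assignments of list entries to individuals gives
$$Z_S(A)=\sum_{\text{injective }\tau:S\to[q]}\ \prod_{j\in S}\ell_j(z_{\tau(j)})\prod_{i\notin\tau(S)}s\varrho(z_i).\tag{5}$$
Write $S-k=S\setminus\{k\}$ and $S+k=S\cup\{k\}$. Splitting (5) according to the owner of one entry gives
$$Z_S(A+e_a)=s\varrho(a)Z_S(A)+\sum_{k\in S}\ell_k(a)Z_{S-k}(A).\tag{6}$$

Put $\Psi(S,s)=\mathbf E\log Z_S(A_S)$ and $\Lambda_S=\sum_{k\in S}\ell_k$. For $s>0$ and a probability vector $\kappa$, define
$$g_S(a)=\mathbf E\log\frac{Z_S(A_S)}{Z_S(A_S+e_a)},\qquad h_S(\kappa)=\mathrm{KL}(A_S+e_X\,\|\,A_S),$$
where $X\sim\kappa$ is independent and the divergence is between laws. For $k\in S$, put
$$h_{S,k}=h_{S-k}(K_k)=\mathbf E\log\frac{Z_S(A_S)}{Z_{S-k}(A_S)}\ge0.$$
These expectations are finite. Indeed, for fixed $s>0$, (5) shows that every $Z$ appearing in them is almost surely positive, with logarithm $O(1+|A_S|)$.

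#### C.2 Basic relations

**Lemma 2.** *For $0<s\le1$ the following hold.*

*(a) $-\log2\le g_S\le\log\frac1{s\varrho}$, and $g_{S+k}\le g_S$.*

*(b) $\sum_{k\in S}\ell_k(a)\exp\{g_S(a)-h_{S,k}\}\le1$ for every $a$.*

*(c) $\Psi(S-k,s)-\Psi(S,s)=K_k[g_{S-k}]-h_{S,k}$ for $k\in S$.*

*(d) $h_S(\kappa)\le\kappa[g_S]+\log\kappa[\Lambda_S+\varrho+\kappa/m]$.*

*(e) $h_S(\kappa)\le\log(1+\kappa[\kappa/(s\eta)])$.*

*Moreover,*
$$\Psi(S,1)-\Psi(S,0)=R-\int_0^1\eta[g_S]\,ds.\tag{7}$$

*Proof.* (a) The upper bound follows by keeping the first term of (6). The lower bound follows from (6) and Jensen's inequality, since $\mathbf E[Z_{S-k}(A_S)/Z_S(A_S)]\le1$. Also,
$$g_S(a)=\mathrm{KL}(A_S+e_a\,\|\,A_S)-\mathbf E\log\frac{A_S(a)+1}{m(a)}.$$
Adding an independent record cannot increase the divergence or decrease the last expectation. This proves monotonicity.

(b) The exponent equals $\mathbf E\log\{Z_{S-k}(A_S)/Z_S(A_S+e_a)\}$. Apply Jensen's inequality and then (6).

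(c) We have $K_k[g_{S-k}]=\Psi(S-k,s)-\mathbf E\log Z_{S-k}(A_S)$ and $h_{S,k}=\Psi(S,s)-\mathbf E\log Z_{S-k}(A_S)$.

(d) Let $A'=A_S+e_X$ have mass function $p'$. By Jensen's inequality,
$$h_S(\kappa)-\kappa[g_S]=\mathbf E\log\frac{p'(A')A'(X)}{p_S(A_S)m(X)}\le\log\sum_a\kappa(a)\frac{\mathbf EA'(a)}{m(a)}.$$
Here $\mathbf EA'/m=\Lambda_S+s\varrho+\kappa/m$.

(e) By data processing, $h_S(\kappa)\le\mathrm{KL}(N+e_X\,\|\,N)$. The likelihood ratio at a histogram $A$ is $\sum_aA(a)\kappa(a)/(s\eta(a))$. Its mean under $N+e_X$ is $1+\kappa[\kappa/(s\eta)]$. Apply Jensen's inequality.

For (7), let $Z_S^1$ denote $Z_S$ at $s=1$. By (5), $Z_S(A)=s^{|A|-|S|}Z_S^1(A)$. Hence $\Psi(S,s)=sR\log s+\mathbf E\log Z_S^1(A_S)$, which is continuous on $[0,1]$. Differentiating the Poisson probabilities shows that the last expectation has derivative $-\eta[g_S]-R\log s$. Thus $\partial_s\Psi=R-\eta[g_S]$. ∎

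From now on, $S$ contains each individual independently with probability $\theta\in[0.8,0.9]$, and $\mathbf E_\theta$ averages over $S$. Put $\nabla_k\Phi=\mathbf E_\theta[\Phi(S-k)-\Phi(S+k)]$. We use three facts:
$$\mathbf E_\theta\sum_{k\in S}\Phi(k,S-k)=\frac\theta{1-\theta}\,\mathbf E_\theta\sum_{k\notin S}\Phi(k,S),\tag{8}$$
$$\sum_k\nabla_k\Phi=-\frac d{d\theta}\mathbf E_\theta\Phi(S),\tag{9}$$
$$\theta(1-\theta)\sum_kQ(\nabla_k\Phi)\le\mathbf E_\theta Q(\Phi(S)).\tag{10}$$
Identity (8) follows from independence. Identity (9) is Russo's formula, for $\Phi$ not depending on $\theta$. In (10), $\Phi$ is vector-valued and $Q$ is any positive semidefinite quadratic form. It is Bessel's inequality for the orthonormal variables $(1[k\in S]-\theta)/\sqrt{\theta(1-\theta)}$.

#### C.3 The function $g_S$ is essentially bounded

**Lemma 3.** *Let $T=576$, $B_s=2T+\log(1+T^2/s)$ and $\phi_S=(g_S+\log\theta-B_s)_+$. For $0<s\le1$, we have $\mathbf E_\theta\|\phi_S\|^2\le CR$. Consequently,*
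$$-R\log2\le\mathbf E_\theta\,\eta[g_S]\le CR\{1+\log(1/s)\}.\tag{11}$$

*Proof.* Put $\zeta^2=\mathbf E_\theta\|\phi_S\|^2<\infty$. We bound $h$ in terms of $g$, and then $g$ in terms of $h$.

Let $U_k=\{a:\ell_k(a)>T\varrho(a)\}$ and $\varepsilon_k=2K_k[|\Lambda_S-\theta|+\varrho]+2r_k$. We claim that, for $k\notin S$,
$$h_S(K_k)-B_s\le K_k[1_{U_k}\phi_S^2]^{1/2}+\big(K_k[\phi_S^2]/T\big)^{1/2}+\varepsilon_k.\tag{12}$$

Let $\alpha=K_k(U_k^c)$, and suppose first that $\alpha<1/T$. Lemma 2(d) and $\log w\le\log\theta+(w-\theta)/\theta$ give $h_S(K_k)-B_s\le K_k[\phi_S]+\varepsilon_k$. Cauchy–Schwarz on $U_k$ and on $U_k^c$ yields (12).

Suppose next that $\alpha\ge1/T$. Write $K_k=\alpha\kappa+(1-\alpha)\kappa'$, where $\kappa$ and $\kappa'$ are the conditional laws on $U_k^c$ and $U_k$. Since $\kappa\le T^2\eta$, Lemma 2(e) gives
$$\alpha\{h_S(\kappa)-B_s\}\le-2T\alpha\le-2.$$
If $\alpha<1$, then $\kappa'/m\le1/(1-\alpha)$, and Lemma 2(d) gives
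$$(1-\alpha)\{h_S(\kappa')-B_s\}\le K_k[1_{U_k}\phi_S]+(1-\alpha)\log\frac3{\theta(1-\alpha)}\le K_k[1_{U_k}\phi_S]+2.$$
Since $h_S$ is convex, (12) follows in this case too.

For every $a$, we have $\sum_k\ell_k(a)1[a\in U_k]\le\sum_k\ell_k(a)^2/(T\varrho(a))=1/T$. Hence $\sum_kK_k[1_{U_k}\phi_S^2]\le\|\phi_S\|^2/T$. Also $\mathbf E_\theta\sum_k\varepsilon_k^2\le CR$, by (4), $r_k\le1$ and $\mathbf E_\theta\|\Lambda_S-\theta\|^2=\theta(1-\theta)R$. Put $\psi_k=(h_{S,k}-B_s)_+$. By (8), (12) and Minkowski's inequality,
$$\Big(\mathbf E_\theta\sum_{k\in S}\psi_k^2\Big)^{1/2}\le3\Big(\frac{2\zeta}{\sqrt T}+C\sqrt R\Big)\le\frac\zeta4+C\sqrt R.\tag{13}$$

Now fix $a$. If $\Lambda_S(a)\ge1/2$, apply Jensen's inequality to Lemma 2(b) with weights $\ell_k(a)/\Lambda_S(a)$. This gives $g_S\le-\log\Lambda_S+\sum_{k\in S}\ell_kh_{S,k}/\Lambda_S$ at $a$, and so
$$\phi_S(a)\le2|\Lambda_S(a)-\theta|+2\sum_{k\in S}\ell_k(a)\psi_k.$$
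By Hoeffding's inequality, the event $\Lambda_S(a)<1/2$ has probability at most $e^{-0.18/\varrho(a)}$. Lemma 2(a) gives $\phi_S(a)\le\log(1/\varrho(a))$, so this event contributes at most $C\varrho(a)$ to $\mathbf E_\theta\phi_S(a)^2$.

Combining these bounds with (4) and (13) gives $\zeta\le\zeta/2+C\sqrt R$, which proves the first claim. Inequality (11) follows from Lemma 2(a) and $\eta[\phi_S]\le\|\varrho\|\,\|\phi_S\|$. ∎

#### C.4 A functional inequality

Define the quadratic form
$$\mathcal E(\phi)=\sum_k\mathrm{Var}_{K_k}(\phi)=\|\phi\|^2-\sum_kK_k[\phi]^2.$$

**Lemma 4.** *For every $\phi\ge0$ and every $j$, we have $K_j[\phi]\le2\eta[\phi]+\sqrt{2r_j\mathcal E(\phi)}$.*

*Proof.* Let $\varphi=(\phi-2\eta[\phi])_+$ and let $U$ be its support. Markov's inequality gives $\eta(U)\le1/2$. By Cauchy–Schwarz,
$$\sum_kK_k[\varphi]^2\le\sum_k\|\ell_k1_U\|^2\|\varphi\|^2=\eta(U)\|\varphi\|^2\le\tfrac12\|\varphi\|^2.$$
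Truncation does not increase variances, so $\|\varphi\|^2\le2\mathcal E(\varphi)\le2\mathcal E(\phi)$. Now use $\phi\le2\eta[\phi]+\varphi$ and (4). ∎

#### C.5 The bound with dummy records

The analogue of $\Gamma$ in the modified system is
$$\mathcal M(\theta,s)=\mathbf E_\theta\sum_{k\in S}\{\Psi(S-k,s)-\Psi(S,s)+\log\theta\}.$$

**Lemma 5.** $\int_{0.8}^{0.9}\mathcal M(\theta,1)\,d\theta/\theta\le CR$.

*Proof.* Fix $s=1$ and $\theta$. For $k\in S$, consider the function $w_k=g_S+\log\theta-h_{S,k}$. Define the finite, nonnegative quantities
$$\mathcal D=\mathbf E_\theta\sum_{k\in S}K_k[g_{S-k}-g_S],\qquad\mathcal P=\mathbf E_\theta\sum_{k\in S}K_k[e^{w_k}-1-w_k].$$
Multiply Lemma 2(b) by $\theta m(a)$ and sum over $a$. This gives $\sum_{k\in S}K_k[e^{w_k}]\le\theta n=\mathbf E_\theta|S|$, and hence $\mathbf E_\theta\sum_{k\in S}K_k[w_k]\le-\mathcal P$. By Lemma 2(c),
$$\mathcal M(\theta,1)+\mathcal P\le\mathcal D.\tag{14}$$

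By Lemma 2(c) and (d), each summand of $\mathcal M(\theta,1)$ is at least $1-K_k[\Lambda_S+\varrho]/\theta$. Therefore
$$\mathcal M(\theta,1)\ge\theta n-\frac{\mathbf E_\theta\,m[\Lambda_S^2+\Lambda_S\varrho]}\theta=-(2-\theta)R,$$
and so $\mathcal P\le\mathcal D+2R$.

We next bound the energy of $\bar g_S=\min\{g_S+\log\theta,B_1\}$, which takes values in $[-1,B_1]$. For $k\in S$, it differs from the constant $\min\{h_{S,k},B_1\}$ by at most $\min\{|w_k|,B_1+1\}$. Since $B_1$ is a universal constant,
$$\mathrm{Var}_{K_k}(\bar g_S)\le CK_k[e^{w_k}-1-w_k].$$
Also $0\le\bar g_{S-k}-\bar g_S\le\min\{g_{S-k}-g_S,\,B_1+1\}$, so
$$\mathrm{Var}_{K_k}(\bar g_{S-k})\le2\mathrm{Var}_{K_k}(\bar g_S)+CK_k[g_{S-k}-g_S].$$
Use the first bound for the terms $k\in S$ of $\mathcal E(\bar g_S)$. For the terms $k\notin S$, use (8) and then both bounds. We obtain
$$\mathbf E_\theta\,\mathcal E(\bar g_S)\le C(\mathcal P+\mathcal D)\le C(\mathcal D+R).\tag{15}$$

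Finally, $\mathcal D=\theta\sum_kK_k[\nabla_kg]$. With $\phi_S$ from Lemma 3, we have $\nabla_kg=\nabla_k\bar g+\nabla_k\phi$ and $0\le\nabla_k\bar g\le\nabla_kg$. Put $\mathcal I(\theta)=\sum_k\eta[\nabla_kg]\ge0$. Apply Lemma 4 to $\nabla_k\bar g$ and (4) to $\nabla_k\phi$, and then Cauchy–Schwarz over $k$:
$$\mathcal D\le2\mathcal I(\theta)+\Big(2R\sum_k\mathcal E(\nabla_k\bar g)\Big)^{1/2}+\Big(R\sum_k\|\nabla_k\phi\|^2\Big)^{1/2}.$$
By (10), (15) and Lemma 3, the right side is at most $2\mathcal I(\theta)+C\sqrt{R(\mathcal D+R)}$. Together with (14), this gives
$$\mathcal M(\theta,1)\le\mathcal D\le4\mathcal I(\theta)+CR.$$
By (9) and (11), $\int_{0.8}^{0.9}\mathcal I(\theta)\,d\theta=\mathbf E_{0.8}\,\eta[g_S]-\mathbf E_{0.9}\,\eta[g_S]\le CR$. ∎

#### C.6 Returning to the original system

We first remove the dummy records. By (9), $\mathcal M(\theta,s)/\theta=n\log\theta-\partial_\theta\mathbf E_\theta\Psi(S,s)$. Equations (7) and (11) give
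$$\int_{0.8}^{0.9}\frac{\mathcal M(\theta,0)-\mathcal M(\theta,1)}\theta\,d\theta=\int_0^1\big(\mathbf E_{0.8}\,\eta[g_S]-\mathbf E_{0.9}\,\eta[g_S]\big)\,ds\le CR.$$
By Lemma 5, there is therefore a $\theta\in[0.8,0.9]$ with $\mathcal M(\theta,0)\le CR$.

We now restore the omitted individuals. Set $s=0$. In the shuffled list of the records of $S$, a given entry with value $a$ belongs to $k\in S$ with posterior probability
$$P_k^S(a)=\ell_k(a)\,Z_{S-k}(A_S-e_a)/Z_S(A_S).$$
Write $P_k=P_k^{[n]}$. Since $A_S-e_{X_k}=A_{S-k}$,
$$\Psi(S-k,0)-\Psi(S,0)=\mathbf E\log\frac{P_k^S(X_k)}{\ell_k(X_k)}.$$
Summing over owners in place of list entries also gives
$$\Gamma=\sum_k\mathbf E\log\frac{P_k(X_k)}{\ell_k(X_k)},\qquad V_2=\sum_k\mathbf EP_k(X_k).$$

Fix $S$, and condition on $A_S$ and on the records outside $S$. The posterior of the owner of an entry $a$ is still $P^S(a)$. The vector $(P_k(a)/\sum_{j\in S}P_j(a))_{k\in S}$ is another probability vector determined by this information. Nonnegativity of the KL divergence gives
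$$\sum_{k\in S}\mathbf E\log P_k^S(X_k)\ge\sum_{k\in S}\mathbf E\log\frac{P_k(X_k)}{\sum_{j\in S}P_j(X_k)}.$$
Now average over $S$. Given all the records and the event $k\in S$, the denominator has mean $\theta+(1-\theta)P_k(X_k)$. By Jensen's inequality and (3),
$$\mathcal M(\theta,0)\ge\theta\Gamma-\theta\sum_k\mathbf E\log\Big(1+\frac{1-\theta}\theta P_k(X_k)\Big)\ge\theta\Gamma-(1-\theta)V_2\ge0.6\,\Gamma-0.2\,R.$$
Hence $\Gamma\le CR$. ∎

### D Proof of Theorem 3

The treatments have the same law under both models, so we condition on them. Put $v_j=f(x_j,t_j)$. The recorded features also have the same law under both models, and under $\mathbb P_0$ the $b_i$ are fair signs independent of each other and of the features.

Let $O=((a_i,b_i))_{i\ge2}$, and compute entropies under $\mathbb P_f$. By the chain rule, exchangeability, and the fact that conditioning reduces entropy, the conditional divergence is
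$$n\log2-H(b_1,\dots,b_n\mid a_1,\dots,a_n)\le n\{\log2-H(b_1\mid a_1)\}+nI_1,$$
where $I_1=I(b_1;O\mid a_1)$. We have $a_1\sim m/n$ and $\mathbf E[b_1\mid a_1]=\Pi_f(a_1)$. Since $\mathrm{KL}\le\chi^2$, the first term on the right is at most $\int\Pi_f^2\,dm=v^\top Gv$.

Put $I_2=I(\sigma(1);O\mid a_1,b_1)$. Given $\sigma(1)$, the label $b_1$ is independent of $(a_1,O)$. Hence $I(\sigma(1);O\mid a_1)=I_1+I_2$. Moreover, the conditional means of $b_1$ given $(a_1,O)$ and given $a_1$ differ by at most $\epsilon$ times the $\ell_1$ distance between the corresponding posteriors of $\sigma(1)$. Using $\mathrm{KL}\le\chi^2$ and then Pinsker's inequality,
$$I_1\le\frac{2\epsilon^2}{1-\epsilon^2}(I_1+I_2),\qquad\text{so}\qquad I_1\le3\epsilon^2I_2.$$

Now $nI_2$ is the quantity $\Gamma$ for the record laws $K_j'(da,b)=K_j(da)(1+bv_j)/2$. Their single-record posteriors satisfy $\ell_j'\le\frac{1+\epsilon}{1-\epsilon}\ell_j$, so their trace is at most $2R$. Theorem 2 gives $nI_2\le CR$. Averaging over the treatments turns $v^\top Gv$ into $\|f\|_*^2$. ∎

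### E Proof of Theorem 4

When $\pi_j=1/2$, (1) gives $\|f-\mu\|_*^2\ge R\|u_f-u\|_r^2/4$. Apply Theorem 1 with $\Omega=\log M$ and integrate the tail. Together with $\|\widehat u-u\|_r^2\le16$, this proves the upper bound.

For the lower bound, take outcomes in $\{-1,1\}$. For $\omega\in\{-1,1\}^n$, put $f_\omega(x_j,t)=\epsilon t\omega_j$. Its uplift is $2\epsilon\omega$, and $\|f_\omega\|_*^2=R\epsilon^2$. For $\epsilon\le1/4$, Theorem 3 gives $\mathrm{KL}(\mathbb P_{f_\omega}\|\mathbb P_0)\le C_2R\epsilon^2$ with a universal $C_2\ge1$.

Let $M'=\min\{M,\lfloor e^{R/16}\rfloor\}$, and suppose first that $M'\ge4$. For independent uniform $\omega,\omega'$, Hoeffding's inequality and $\sum_jr_j^2\le R$ give
$$\Pr\Big[\sum_jr_j\omega_j\omega_j'>R/2\Big]\le e^{-R/8}.$$
By a union bound, there are $M'$ sign vectors whose uplifts are pairwise at distance at least $2\epsilon$ in $\|\cdot\|_r$. Take $\epsilon^2=(\log M')/(4C_2R)\le1/64$. By Fano's inequality, every test among these models has average error probability at least
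$$1-\frac{C_2R\epsilon^2+\log2}{\log M'}\ge\frac14.$$
The minimax risk is thus at least $\epsilon^2/4$. This suffices because $\log M'\ge\min\{\log M,R/32\}$.

If $M'<4$, then $\min\{1,(\log M)/R\}\le C/R$. Take the two models $\mu=0$ and $\mu=\epsilon t$ with $\epsilon^2=1/(16C_2R)$. Their divergence is at most $1/16$ and their uplifts are at distance $2\epsilon$. Pinsker's inequality and the two-point bound give risk at least $c/R$. ∎

### F Proofs of Corollaries 1 and 2

Put $H_i^2=\sum_j(\sqrt{P_{ij}}-\sqrt{\ell_j(a_i)})^2$. Then $H_i^2\le2$ and $\sum_i\mathbf EH_i^2\le\Gamma$.

*Corollary 1.* Since $\sum_j\ell_j^2\le\max_j\ell_j$, we have $R\le V_1$, and $V_1\le V$ holds by Jensen's inequality. Also $P_{ij}\le2\ell_j(a_i)+2H_i^2$, so $V\le2V_1+2\Gamma\le CV_1$. The claim about $V_2$ follows from (3) and Theorem 2. ∎

*Corollary 2.* By orthogonality of conditional expectations,
$$\mathrm{Gap}=\sum_i\mathbf E\Big(\sum_j\{P_{ij}-\ell_j(a_i)\}\vartheta_j\Big)^2.$$
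If all $|\vartheta_j|\le1$, Pinsker's inequality bounds this by $2\Gamma\le CR$.

In the Gaussian case, replace $\vartheta_j$ by $d_{ij}=\vartheta_j-a_i$, which does not change the inner sum. Put $z=2\log n$. By Cauchy–Schwarz, the $i$th square is at most
$$2H_i^2\sum_j\{P_{ij}+\ell_j(a_i)\}d_{ij}^2\le4zH_i^2+4\sum_j\{P_{ij}+\ell_j(a_i)\}(d_{ij}^2-z)_+.$$
The last sum has mean $2\,\mathbf E(\xi^2-z)_+\le8/n$, where $\xi$ is standard normal. Hence $\mathrm{Gap}\le8\Gamma\log n+32$. Finally, with $\varphi$ the standard normal density,
$$R\le V_1\le\int\sup_{|\vartheta|\le h}\varphi(a-\vartheta)\,da\le1+h,$$
and Theorem 2 completes the proof. ∎
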